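# Byzantine-Robust Distributed Learning without a Master on Every Expander

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much Byzantine robustness is lost when the trusted master of a distributed learning system is replaced by a sparse network of workers. We prove that on every network with spectral gap $\gamma$, any $q$ Byzantine workers can be reduced to $O(q/\gamma)$ Byzantine workers in a master-worker system. The reduction takes polynomial time and uses no cryptography. On sufficiently good constant-degree expanders, the loss factor is arbitrarily close to one and the Byzantine fraction can be arbitrarily close to $1/2$. The main step is a polynomial-time decoder for Upfal's flooding protocol, whose original decoder takes exponential time. For $\mu$-strongly convex costs, all but $O(q/\gamma)$ of the $m$ workers then reach squared error $O(q\sigma^2/(\gamma m\mu^2))$, where $\sigma^2$ bounds the spectral norm of the gradient covariance across workers. This error is dimension-free and minimax optimal. On bounded-degree expanders it is attained without knowledge of the topology.

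## 1. Introduction

In distributed learning, workers keep their data and exchange messages to train a common model. Some workers may be Byzantine, meaning that they know everything and send arbitrary messages. Most defenses rely on a trusted master with a direct link to every worker.

The stochastic alternating direction method of multipliers (ADMM) of Lin, Li and Ling [1] is one such defense. Like its predecessor [2], it replaces consensus constraints with a total variation (TV) penalty, which caps the dual variable on each link. This mechanism makes sense on any graph, but its error bound grows with the dimension. A master that sees all messages can avoid the dimension factor. We ask whether workers on a sparse graph can do so too, and more generally whether they can match every guarantee available to a master.

**Related works.** With a master, spectral filtering gives dimension-free robust aggregation [3, 4] and learning [5]. Without one, the TV penalty has been analyzed in [6, 7] and robust gossip in [8, 9, 10]. These methods are inexpensive, but their errors depend on heterogeneity measures that can exceed the spectral norm of the covariance by a factor of the dimension. The gossip analyses also restrict the Byzantine weight in every neighborhood. For example, [8] obtains $O(\delta_{\max}\zeta^2/\gamma^2)$, where $\delta_{\max}$ bounds that weight and $\zeta^2$ bounds the trace of the covariance.

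Example 1 below shows that dimension-free learning requires most workers to recover the individual inputs of most others. This leads to almost-everywhere reliable transmission, introduced by Dwork, Peleg, Pippenger and Upfal [11], who tolerate $O(m/\log m)$ faults at constant degree. Upfal [12] tolerates a linear number on good expanders, using an exponential search over fault sets.

Efficient protocols for linearly many adversarial faults were later obtained by designing the network. The degree was reduced to polylogarithmic [13], logarithmic [14], and finally constant by Bafna and Minzer [15], whose protocols need only polylogarithmic work. On arbitrary expanders of unknown topology, the agreement protocol of [16] uses short messages and tolerates $o(m/\log m)$ faults. To our knowledge, no polynomial-time transmission protocol was known for linearly many adversarial faults on a given expander, such as a random regular graph.

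**Our contributions.**

(i) We decode Upfal's protocol in polynomial time. Consequently, every master-worker algorithm, including that of [1], can be run on any network with $q$ replaced by $O(q/\gamma)$. This dependence on $\gamma$ is optimal.

(ii) On every bounded-degree expander, we show that all but $O(q)$ workers can recover all but $O(q)$ messages without knowing the topology.

(iii) We determine the minimax learning error in terms of $q/m$ and $\gamma$, and attain it in polynomial time.

Flooding and the pruning of poorly connected vertices come from [12]. Turning a uniqueness proof into a semidefinite program is the sum-of-squares method [17, 18]. The new step is a uniqueness proof that uses only monomials on connected vertex sets of logarithmic size. A bounded-degree graph has polynomially many such sets.

## 2. Problem Formulation

Workers $1,\dots,m$, with $m\ge2$, communicate in synchronous rounds over an undirected graph. Each knows which neighbor sent each message. An unknown fixed set $\mathcal B$ of $q$ workers is Byzantine and computationally unbounded. Its placement is unrestricted. The remaining $r=m-q$ workers form the regular set $\mathcal R$. The goal is to find

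$$
x^*=\arg\min_{x\in\mathbb R^d}f(x),\qquad f(x)=\frac1r\sum_{i\in\mathcal R}f_i(x),\qquad f_i(x)=\mathbb E[F(x,\xi_i)].
$$

Let $J$ denote the averaging matrix of the appropriate size. A *mixing matrix* $W$ is symmetric, doubly stochastic, and supported on the links and the diagonal. Its *spectral gap* is $1-\|W-J\|$. In a *degree-$D$ graph*, every vertex has exactly $D$ edges, with loops and parallel edges allowed. We write $A$ for its adjacency matrix divided by $D$.

Byzantine workers can surround a regular worker, so some regular workers must be given up. Both tasks below require a set $\mathcal H\subseteq\mathcal R$, determined by $\mathcal B$, with $|\mathcal H|\ge m-\hat q$.

- **Transmission with defect $\hat q$.** For all $s,t\in\mathcal H$, worker $t$ recovers any message that $s$ sends to it.
- **Gathering with defect $\hat q$.** Every worker holds a message. Every $t\in\mathcal H$ outputs an $m$-tuple whose $j$th entry is correct for at least $m-\hat q$ indices $j\in\mathcal H$.

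Transmission implies gathering. Our protocols for these tasks only copy and compare messages, and we count each such operation as one step.

## 3. Algorithm Development

We first consider a known degree-$D$ graph on $n\ge2$ vertices. Fix a rational $\tau\in(0,1/4]$, and suppose that

$$
\rho:=\|A-J\|\le\tau^2/100. \tag{1}
$$

Large random regular graphs of a suitable degree $O(\tau^{-4})$ satisfy (1) with high probability [19]. Set

$$
\epsilon=\frac12-\frac\tau3,\qquad h=\Big\lceil\frac{2\ln n}{\tau}\Big\rceil,\qquad \nu=9^{-h}n^{-4}.
$$

Call a vertex set $H$ *solid* if $\sum_{v\notin H}A_{uv}\le\epsilon$ for every $u\in H$. Lemma 3 will show that some solid set of regular workers contains almost all of them.

**Flooding.** The sender $s$ sends its message along every simple path to $t$ with at most $2h+1$ edges. A relay accepts the value for a path only from its predecessor on that path. Given a candidate message $y$, say that a path *dissents* if it does not deliver $y$.

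With linearly many attackers, almost all of these paths can be corrupted, so a majority vote fails. The receiver instead asks whether some solid set contains $s$ and $t$ but no dissenting path. We relax this exponential search.

**Relaxation.** Introduce variables $z_v$ for membership in the unknown set, with $z_v^2=z_v$ and $z_s=z_t=1$. Define

$$
z_T=\prod_{v\in T}z_v,\qquad b_u=\sum_vA_{uv}(1-z_v).
$$

Let $\mathcal P$ be the span of the $z_T$ over connected sets $T$ with $|T|\le h+2$. Let $\mathcal P_u$ be the span over connected sets with $u\in T$ and $|T|\le h+1$. Write $|p|_1$ and $|p|_2$ for the norms of the coefficient vector of a multilinear polynomial $p$.

The receiver seeks a linear functional $\Lambda$, defined on the span of products of two elements of $\mathcal P$, such that

$$
\Lambda(1)=1,\qquad \Lambda(p^2)\ge0\quad\text{for all }p\in\mathcal P, \tag{2}
$$

$$
\Lambda\big((b_up)^2\big)\le\epsilon^2\Lambda(p^2)+\nu^2|p|_2^2\quad\text{for all }u\text{ and }p\in\mathcal P_u, \tag{3}
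$$

$$
|\Lambda(z_Tz_{T'})|\le\nu\quad\text{whenever }T\cup T'\text{ contains a dissenting path}. \tag{4}
$$

In (4), $T$ and $T'$ range over connected sets of size at most $h+2$. The slack $\nu$ is present only to make the program solvable with finite precision.

Every such connected set is the vertex set of a walk of length at most $2h+2$. There are therefore at most $2nD^{2h+2}$ of them. Since (2) and (3) are linear matrix inequalities, this is a semidefinite program of size $n^{O(\tau^{-1}\log D)}$.

> **Algorithm 1: Flooding with semidefinite decoding**
>
> **Sender $s$ and relays**
> 1. Forward the message along all simple $s$–$t$ paths with at most $2h+1$ edges.
>
> **Receiver $t$**
> 1. For each received value $y$, run the ellipsoid method on (2)–(4).
> 2. Output the first $y$ for which a feasible point is found, or a default value if there is none.

**Proposition 1 (Exact decoding).** *Suppose (1) holds. Let $H$ be a solid set containing $s$ and $t$, and suppose every flooded path inside $H$ delivers $y^*$. Then Algorithm 1 outputs $y^*$ in time $n^{O(\tau^{-1}\log D)}$, whatever the other paths deliver.*

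*Proof.* See Appendix A.

## 4. Convergence Analysis

The following assumptions are used only for the learning error.

**Assumption 1 (Strong convexity).** Each $f_i$, $i\in\mathcal R$, is $\mu$-strongly convex.

**Assumption 2 (Lipschitz continuous gradients).** Each $\nabla f_i$, $i\in\mathcal R$, is $L$-Lipschitz.

**Assumption 3 (Bounded covariance).** For every $x$,

$$
\frac1r\sum_{i\in\mathcal R}\big(\nabla f_i(x)-\nabla f(x)\big)\big(\nabla f_i(x)-\nabla f(x)\big)^\top\preceq\sigma^2I.
$$

### 4.1. Main Results

**Theorem 1 (Good expanders).** *On every known degree-$D$ network satisfying (1), and for every $q\le(1/2-\tau)m$, Algorithm 1 achieves transmission with defect $(1+\tau)q$. It is deterministic and uses $O(\tau^{-1}\log m)$ rounds and $m^{O(\tau^{-1}\log D)}$ time.*

**Theorem 2 (Arbitrary networks).** *There is an absolute constant $C$ such that every network with a known mixing matrix of spectral gap at least $\gamma$ admits transmission with defect $Cq/\gamma$. The protocol uses $O(\gamma^{-1}\log m)$ rounds and time polynomial in $m$ and $1/\gamma$. It is deterministic once a routing table has been computed, which takes expected polynomial time. It does not need to know $q$.*

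**Corollary 1 (Removing the master).** *In either setting, let $\hat q$ be the defect. Any master-worker algorithm can be run with polynomial overhead so that each $t\in\mathcal H$ obtains the master's output in an execution with regular set $\mathcal H$ and at most $\hat q$ omniscient Byzantine workers. If $\hat q<m/3$ and the master is deterministic, all workers in $\mathcal H$ can obtain the same output.*

*Proof.* See Appendix C for all three statements.

Corollary 1 makes no assumption about the costs. It transfers stochastic, accelerated and non-convex guarantees alike. For example, the stochastic ADMM of [1] retains its $O(1/k)+O(\lambda^2\hat q^2)$ bound for the objective of $\mathcal H$, where $\lambda$ is its penalty parameter. Theorem 1 also gives polynomial-time almost-everywhere Byzantine agreement for $q\le(1/3-\tau)m$.

Gathering remains possible without a map of the network.

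**Theorem 3 (Unknown topology).** *Fix $D$ and $\gamma>0$, and consider any degree-$D$ network with $\|A-J\|\le1-\gamma$. Suppose each worker knows only $m,D,\gamma$, its own index, its neighbors' indices, and an upper bound $q\ge1$ on $|\mathcal B|$. A deterministic protocol achieves gathering with defect $O(q)$ in $O(\log m)$ rounds and polynomial time. The constants and the exponent depend only on $D$ and $\gamma$.*

*Proof.* See Appendix D.

For learning, we use the following known result [4]; see also [3]. There are absolute constants $c_0,C_0>0$ and a polynomial-time rule $\mathrm{Agg}$ whose inputs are $m$ vectors, an integer $\hat q\le c_0m$, and a scale $\varsigma$. Whenever a subset $S$ of $m-\hat q$ inputs has mean $\bar v_S$ and empirical covariance at most $\varsigma^2I$,

$$
\|\mathrm{Agg}-\bar v_S\|\le C_0\,\varsigma\sqrt{\hat q/m}. \tag{5}
$$

Starting from a common $x^0$, and taking $\varsigma=3\sigma/L$, the workers iterate

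$$
v_i^k=x_i^k-\frac1L\nabla f_i(x_i^k),\qquad
x_i^{k+1}=\mathrm{Agg}\big(\text{the tuple }(v_j^k)_j\text{ as gathered by }i\big). \tag{6}
$$

**Theorem 4 (Optimal learning error).**

*(a) There are absolute constants $c,C'>0$ such that, under Assumptions 1–3 and gathering with defect $\hat q\le cm$, every $i\in\mathcal H$ satisfies*

$$
\|x_i^k-x^*\|\le\Big(1-\frac\mu L\Big)^k\|x^0-x^*\|+C'\frac\sigma\mu\sqrt{\frac{\hat q}{m}}.
$$

*(b) Let $\gamma\le1/12$ and $1\le q\le\gamma m$. There is a network of spectral gap at least $\gamma$ on which transmission has defect at least $q/(24\gamma)$. For every learning algorithm on this network, some attack and some instance satisfying Assumptions 1–3 leave at least $m/3$ regular workers, in expectation, with squared error at least*

$$
\frac{q\sigma^2}{24\gamma m\mu^2}.
$$

*Proof.* See Appendix E.

Together with Theorem 2, this identifies the minimax squared error as $\Theta(q\sigma^2/(\gamma m\mu^2))$ when $\gamma\le1/12$ and $q/(\gamma m)$ is below an absolute constant.

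### 4.2. Comparison with the TV Penalty: A Case Study

The next example explains why optimal learning leads to a decoding problem.

**Example 1.** Take a bounded-degree network and $d=m$. Worker $i$ holds a bit $a_i\in\{\pm1\}$ and the cost $f_i(x)=\frac12\|x-a_ie_i\|^2$, where $e_i$ is the $i$th coordinate vector. Assumption 3 holds with $\sigma^2=1/r$, and coordinate $i\in\mathcal R$ of $x^*$ equals $a_i/r$.

Each incorrect sign costs at least $1/r^2$ in squared error. A worker with error $O(q\sigma^2/m)$ has therefore recovered all but $O(q)$ of the bits. Thus every algorithm attaining the dimension-free rate also solves gathering for one-bit messages.

Now put a TV penalty on the links. Exact consensus without attackers requires antisymmetric dual variables satisfying $\sum_j\eta_{ij}=a_ie_i-x^*$. Up to sign, coordinate $i$ of these variables is a flow that spreads one unit from worker $i$ evenly over the network. Some link must therefore have $\|\eta_{ij}\|_2\ge\|\eta_{ij}\|_\infty=\Omega(1)$. Since the average distance is $\Omega(\log m)$, some link also has $\|\eta_{ij}\|_1=\Omega(\log m)$.

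A common cap that admits these duals also lets Byzantine links send duals summing to $-\sum_i a_ie_i$, which offsets all the data. For the box cap of [1], $O(1)$ such links suffice. For a Euclidean cap the number is $O(\sqrt m)$, and for an $\ell_1$ cap it is $O(m/\log m)$. On an expander, iteration (6) tolerates $\Omega(m)$ attackers.

## 5. Conclusions

On every bounded-degree expander, removing the trusted master costs only a constant factor in the number of Byzantine workers, even for polynomial-time algorithms. On general networks, the worst-case factor is $\Theta(1/\gamma)$. These results are theoretical: the constants and polynomial exponents are large, and we report no experiments. Whether the same guarantees can be obtained at a cost comparable to gossip remains open.

## Appendix A. Proof of Proposition 1

We state two lemmas in a form that also serves Appendix D. Let $\mathcal P$ be spanned by any set of Boolean monomials that includes $1$ and every variable, and let $\Lambda$ satisfy (2).

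Then $\Lambda(pp')$ is a positive semidefinite bilinear form on $\mathcal P$. Write $\|p\|=\Lambda(p^2)^{1/2}$. If $w^2=w$ and $p,wp\in\mathcal P$, the identity $p^2=(wp)^2+(p-wp)^2$ gives

$$
\|wp\|\le\|p\|. \tag{7}
$$

In particular, monomials in $\mathcal P$ have seminorm at most one, so $\|p\|\le|p|_1$.

For a vector $g=(g_u)_u$ of polynomials in $\mathcal P$, put $\|g\|^2=\sum_u\|g_u\|^2$. Its Gram matrix $\Gamma_{uv}=\Lambda(g_ug_v)$ is positive semidefinite. Hence every real matrix $N$ satisfies

$$
\|Ng\|^2=\operatorname{tr}(N\Gamma N^\top)\le\|N\|^2\|g\|^2. \tag{8}
$$

Fix a solid set $H$ and a root $s\in H$ with $z_s=1$. Let $\mathcal Q_u^k$ be the span of the $z_T$ over connected sets $T\subseteq H$ with $s,u\in T$ and $|T|\le k+1$. This space is $\{0\}$ if $u\notin H$. Define

$$
w_u=\begin{cases}z_u,&u\in H,\\0,&u\notin H,\end{cases}
\qquad M=\sum_u\Lambda(1-w_u)\le n.
$$

**Lemma 1 (Averaging under the relaxation).** *Suppose (1) holds. For each $u\in H$ and $p\in\mathcal Q_u^h$, suppose that $p\in\mathcal P$, that $z_vp\in\mathcal P$ for all neighbors $v$ of $u$, and that the inequality in (3) holds. Then there are $\phi_u\in\mathcal Q_u^h$ with*

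$$
\sum_u\phi_u=1,\qquad |\phi_u|_1\le3^h,\qquad
\sum_u\|n\phi_u-1\|^2\le\frac{36}{\tau^2}\max\{M,1\}.
$$

*Proof.* **Step 1.** We run a symbolic random walk from $s$ that refuses every move to a vertex with $w_v=0$. Put $c_u=\sum_vA_{uv}(1-w_v)$. Start with $\phi_s^0=1$ and $\phi_u^0=0$ for $u\ne s$, and set

$$
\phi_u^{k+1}=w_u\sum_vA_{uv}\phi_v^k+c_u\phi_u^k.
$$

Since $A$ is symmetric and stochastic, $\sum_u\phi_u^k=1$ is a polynomial identity. Each step adds at most one adjacent vertex of $H$ to a monomial, so $\phi_u^k\in\mathcal Q_u^k$. Since $|c_u|_1\le2$, we also have $|\phi_u^k|_1\le3^k$.

The deviation $\Delta_u^k=\phi_u^k-1/n$ satisfies $\sum_u\Delta_u^k=0$ and

$$
\Delta_u^{k+1}=w_u(A\Delta^k)_u-\frac{1-w_u}{n}+c_u\phi_u^k. \tag{9}
$$

**Step 2.** We bound the last term. Observe that $c_u=b_u+\sum_{v\notin H}A_{uv}z_v$. For $u\in H$ and $p\in\mathcal Q_u^h$, inequalities (3) and (7) and the solidity of $H$ give

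$$
\|c_up\|\le2\epsilon\|p\|+\nu|p|_1. \tag{10}
$$

For $k<h$, take $p=c_u\phi_u^k$, which lies in $\mathcal Q_u^h$. We have the identity $p^2=(c_up)\Delta_u^k+pc_u/n$. Cauchy–Schwarz and (10) yield

$$
\|p\|^2\le\|p\|\Big(2\epsilon\|\Delta_u^k\|+\frac{\|c_u\|}{n}\Big)+\nu|p|_1\|\Delta_u^k\|.
$$

Both $|p|_1$ and $\|\Delta_u^k\|$ are at most $3^h$, so the final term is at most $n^{-4}$. Solving the quadratic inequality gives

$$
\|c_u\phi_u^k\|\le2\epsilon\|\Delta_u^k\|+\frac{\|c_u\|}{n}+n^{-2}. \tag{11}
$$

This also holds for $u\notin H$, where $\phi_u^k=0$.

**Step 3.** Since $J\Delta^k=0$, inequality (8) gives $\|A\Delta^k\|\le\rho\|\Delta^k\|$. The vector $(1-w_u)_u$ has seminorm $\sqrt M$, and therefore $\|(c_u)_u\|\le\sqrt M$. Combining (7), (9) and (11),

$$
\|\Delta^{k+1}\|\le(\rho+2\epsilon)\|\Delta^k\|+\frac{2\sqrt M}{n}+n^{-3/2}.
$$

Now $\rho+2\epsilon\le1-\tau/2$, $(1-\tau/2)^h\le1/n$, and $\|\Delta^0\|\le1$. Hence

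$$
n\|\Delta^h\|\le1+\frac2\tau\big(2\sqrt M+n^{-1/2}\big)\le\frac2\tau\big(2\sqrt M+1\big).
$$

Taking $\phi=\phi^h$ completes the proof. ∎

**Lemma 2 (Solvability).** *Consider (2) together with linear inequalities and linear matrix inequalities of total bit length $\ell$. Suppose evaluation at some Boolean point satisfies all the additional inequalities with margin $2^{-\mathrm{poly}(\ell)}$. Then an exactly feasible functional can be found in time $\mathrm{poly}(\ell)$.*

*Proof.* The unknowns are the values of $\Lambda$ on the nonconstant product monomials. By Cauchy–Schwarz and (7), they lie in $[-1,1]$.

Averaging over all Boolean points gives a positive definite moment matrix, because distinct monomials are linearly independent functions. Its entries have polynomial bit length, so its smallest eigenvalue is at least $2^{-\mathrm{poly}(\ell)}$. Mix this functional into the given evaluation with a sufficiently small weight $2^{-\mathrm{poly}(\ell)}$. All inequalities, including positivity in (2), then hold with margin $2^{-\mathrm{poly}(\ell)}$.

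The feasible set thus contains a ball of radius $2^{-\mathrm{poly}(\ell)}$. It has a polynomial-time exact separation oracle, so the ellipsoid method finds a point in it in polynomial time [20]. ∎

*Proof of Proposition 1.* For $y=y^*$, evaluate polynomials at the indicator of $H$. If $u\notin H$, every $p\in\mathcal P_u$ vanishes there. If $u\in H$, then $0\le b_u\le\epsilon$. No dissenting path lies inside $H$. Thus (3) and (4) hold without using their slack, and Lemma 2 finds a feasible point.

Now let $y\ne y^*$, and suppose that $\Lambda$ is feasible. Apply Lemma 1 with roots $s$ and $t$ to obtain $\phi$ and $\psi$. Consider

$$
\Sigma=\sum_{u,v}A_{uv}\Lambda(\phi_u\psi_v).
$$

The deviations of $\phi$ and $\psi$ from the constant vector $1/n$ sum to zero, and each has seminorm at most $6/(\tau\sqrt n)$. By (8) and Cauchy–Schwarz,

$$
\Sigma\ge\frac1n-\frac{36\rho}{\tau^2n}>\frac1{2n}.
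$$

On the other hand, suppose $A_{uv}>0$. Every term in the expansion of $\phi_u\psi_v$ is a multiple of some $z_Tz_{T'}$ for which $T\cup T'$ is a connected subset of $H$, contains $s$ and $t$, and has at most $2h+2$ vertices. This union contains a flooded path. That path delivered $y^*$, so it dissents.

By (4), $|\Lambda(\phi_u\psi_v)|\le9^h\nu=n^{-4}$. Summing gives $\Sigma\le n^{-3}\le1/(4n)$, a contradiction.

Finally, $y^*$ is among the received values. Otherwise no flooded path would lie inside $H$, and evaluation at the indicator of $H$ would be feasible for a value $y\ne y^*$. We have just excluded this. ∎

## Appendix B. Supporting Lemmas

The first lemma is the pruning argument of [12] with our parameters.

**Lemma 3 (Large solid sets).** *Under (1), every set $B$ of at most $(1/2-\tau)n$ vertices is disjoint from a solid set of size at least $n-(1+\tau)|B|$.*

*Proof.* Delete $B$. Then repeatedly delete a vertex that has more than an $\epsilon$ fraction of its edges going to deleted vertices. The remaining set is solid.

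Suppose that $k=\lfloor\tau|B|\rfloor+1$ further deletions occur. Let $P$ consist of these $k$ vertices, and let $U$ consist of $B$ and the first $k-1$ of them. Then

$$
\epsilon k<\mathbf 1_P^\top A\mathbf 1_U\le\frac{k|U|}{n}+\rho\sqrt{k|U|}.
$$

Since $|U|\le(1+\tau)|B|$ and $|U|/k\le2/\tau$, this implies

$$
\epsilon<(1+\tau)\Big(\frac12-\tau\Big)+\rho\sqrt{2/\tau}\le\frac12-\frac\tau2+\frac\tau{100},
$$

which contradicts the definition of $\epsilon$. ∎

**Lemma 4 (Virtual expander).** *Let $\rho_0=1/1600$, and let $W$ have spectral gap at least $\gamma$. In expected polynomial time, one can construct a graph of absolute constant degree with these properties.*

1. *Each worker hosts $K=O(\log m)$ vertices, and $\|A-J\|\le\rho_0$.*
2. *Each edge is assigned a route of length $O(1/\gamma)$ between its hosts.*
3. *For every set of $q$ workers, at most $O(Kq/\gamma)$ vertices have an incident edge whose route meets that set.*

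*Proof.* By Birkhoff's theorem, $W$ is the mean of an efficiently samplable permutation matrix that moves each worker along a link or leaves it in place. Choose $\ell=O(1/\gamma)$ with $\|W^\ell-J\|\le\rho_0/4$.

A product of $\ell$ independent samples is a permutation with mean $W^\ell$. It assigns a route of at most $\ell$ links to each starting worker. Every partial product is a permutation, so each worker lies on at most $\ell+1$ of these routes, endpoints included.

Draw $K/2$ independent products and add their inverses, with reversed routes. Call the resulting permutations $\pi_1,\dots,\pi_K$, and let $\bar j$ be the index paired with $j$. By the matrix Hoeffding inequality [21], their average $\bar P$ satisfies

$$
\Pr\big(\|\bar P-W^\ell\|\ge x\big)\le2m\,e^{-Kx^2/64}.
$$

For a suitable $K=O(\log m)$, we therefore have $\|\bar P-J\|\le\rho_0/2$ with probability at least $1/2$. Check this condition and resample if needed.

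We reduce the degree by the zig-zag product [22]. Let $X$ be the normalized adjacency matrix of a degree-$D_0$ graph on $K$ vertices with $\|X-J\|\le\rho_0/4$, where $D_0$ is an absolute constant. Such a graph can be sampled and checked [19]. Let $R$ be the matrix of the involution $(v,j)\mapsto(\pi_j(v),\bar j)$, and define

$$
A=(I\otimes X)R(I\otimes X).
$$

This describes an undirected graph of degree $D_0^2$. Replacing both copies of $X$ by $J$ changes $A$ by at most $\rho_0/2$ in norm and gives $\bar P\otimes J$. Hence $\|A-J\|\le\rho_0$.

Only the middle factor moves between hosts, so each edge uses one route. At most $K(\ell+1)q$ routes meet a given set of $q$ workers. Each route is used in the outgoing direction by at most $D_0$ vertices, which proves the third property. ∎

## Appendix C. Proofs of Theorems 1 and 2 and Corollary 1

*Theorem 1.* Apply Lemma 3 to $\mathcal B$, and let $\mathcal H$ be the resulting solid set. Every path inside $\mathcal H$ delivers the sender's message, so Proposition 1 applies. ∎

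*Theorem 2.* Construct the graph of Lemma 4. Mark a vertex if one of its incident routes meets $\mathcal B$. All vertices hosted by Byzantine workers are marked. The number of marked vertices is $b=O(Kq/\gamma)$.

If $b>mK/4$, the claim is vacuous for a sufficiently large $C$. Otherwise, Lemma 3 with $\tau=1/4$ gives a solid set $H$ of unmarked vertices that omits at most $5b/4$ vertices. All routes between adjacent vertices of $H$ consist of regular workers.

Let $\mathcal H$ contain the workers with at least $3K/4$ of their vertices in $H$. Then $\mathcal H\subseteq\mathcal R$ and

$$
m-|\mathcal H|\le5b/K=O(q/\gamma).
$$

To transmit from $s$ to $t$, run Algorithm 1 between all $K^2$ pairs of their vertices and take the majority. If $s,t\in\mathcal H$, at least $9/16$ of these runs are correct by Proposition 1. Each virtual round takes $O(1/\gamma)$ physical rounds. The degree and $\tau$ are absolute constants, so the exponent in the running time is absolute. ∎

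*Corollary 1.* Run $m$ copies of the algorithm, with worker $t$ acting as the master of copy $t$. Send every message by the transmission protocol. For $t\in\mathcal H$, all exchanges with $\mathcal H$ are exact. Whatever $t$ decodes from the other workers is a permissible Byzantine message.

If $\hat q<m/3$, run a polynomial-time Byzantine agreement protocol over these channels. Such protocols exist on complete networks with fewer than $m/3$ faults [23]. Each worker sends its upload to everyone, and the workers agree on it bit by bit. Uploads from $\mathcal H$ are preserved, and all members of $\mathcal H$ obtain the same tuple. They can therefore simulate the same deterministic master. ∎

## Appendix D. Proof of Theorem 3

**Step 1: Improving the expansion.** Replace the graph by its $\ell$th power, where $\ell=O(1/\gamma)$ is large enough that (1) holds with $\tau=1/4$. Treat all workers within distance $\ell$ of $\mathcal B$ as faulty. Their number is at most $\bar q=D^{\ell+1}q$. Every other worker learns its true neighbor list in the power graph in $\ell$ rounds, and its incident routes contain no attacker.

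We may assume $\bar q\le m/4$, since otherwise the claim is vacuous. Lemma 3 gives a solid set $H$ of non-faulty workers with $m-|H|\le5\bar q/4$. Take $\mathcal H=H$, and work in the power graph with $n=m$.

**Step 2: Exchanging views.** A worker's *record* consists of its neighbor list and its message. Its depth-zero *view* is its record. Its depth-$(k+1)$ view is a tree with its record at the root and the depth-$k$ views received from its neighbors below. Malformed views are replaced by a default of the correct shape.

Fix a receiver $t\in H$ and its depth-$h$ view. Assign identity $t$ to the root, and assign each child the identity listed for it in its parent's record. By induction, a node carries the true record of its identity whenever all identities on its path from the root, including its own, belong to $H$.

**Step 3: The program.** Introduce Boolean variables $z_v$, with $z_t=1$, and a Boolean variable $\chi_{u,\varrho}$ for each identity–record pair $(u,\varrho)$ in the view. Let $T$ range over the identity sets of rooted subtrees with at most $h+1$ nodes. There are polynomially many such subtrees.

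Let $\mathcal P$ be spanned by all $z_T$, all $z_vz_T$, and all $\chi_{u,\varrho}$. Let $\mathcal P_{u,\varrho}$ be spanned by the $z_T$ arising from subtrees that contain a node with identity $u$ and record $\varrho$.

Impose (2). Impose (3) for $p\in\mathcal P_{u,\varrho}$, computing $b_u$ from the neighbor list in $\varrho$. Finally, for all $u$, $\varrho$ and all monomials $z_T\in\mathcal P_{u,\varrho}$, impose

$$
\big|\Lambda\big((1-\chi_{u,\varrho})z_T\big)\big|\le\nu,\qquad
\sum_\varrho\Lambda(\chi_{u,\varrho})\le1+\nu,\qquad
\sum_v\Lambda(1-z_v)\le2\bar q. \tag{12}
$$

Consider the Boolean point at which $z$ is the indicator of $H$, and $\chi_{u,\varrho}=1$ exactly when $u\in H$ and $\varrho$ is its true record. By Step 2, a monomial of $\mathcal P_{u,\varrho}$ can be nonzero there only if $\chi_{u,\varrho}=1$. This point therefore satisfies (3) and (12) with the margin required by Lemma 2.

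The receiver finds a feasible $\Lambda$. For each $u$, it outputs the message in a record maximizing $\Lambda(\chi_{u,\varrho})$, or a default if $u$ does not occur.

**Step 4: Counting errors.** Let $T\subseteq H$ be connected, with $t\in T$ and $|T|\le h+1$. A spanning tree of $T$ appears as a rooted subtree of the view, with true records. Thus $\mathcal Q_u^h\subseteq\mathcal P_{u,\varrho_u}$, where $\varrho_u$ is the true record of $u$. Lemma 1 applies with root $t$.

By (12), $M\le2\bar q+(m-|H|)\le4\bar q$. Hence

$$
\sum_u\|m\phi_u-1\|^2\le2304\,\bar q.
$$

All but $O(\bar q)$ identities therefore satisfy $\|m\phi_u-1\|\le1/4$. For such an identity, $\phi_u\ne0$, so $u\in H$ and its true record occurs in the view. Write $\chi=\chi_{u,\varrho_u}$. Then

$$
\Lambda(1-\chi)=\Lambda\big((1-\chi)(1-m\phi_u)\big)+m\Lambda\big((1-\chi)\phi_u\big)
\le\frac14+m3^h\nu\le\frac38.
$$

The true record has weight at least $5/8$. All weights are nonnegative, so (12) bounds every competing weight by $3/8+\nu<5/8$. The message of $u$ is recovered. ∎

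## Appendix E. Proof of Theorem 4

**Part (a).** Put $\delta=\hat q/m$ and $C_1=3C_0+6$. Choose $c=\min\{c_0,(2C_1)^{-2}\}$. Fix $i\in\mathcal H$, and define

$$
s_k=\max_{j\in\mathcal H}\|x_j^k-x_i^k\|.
$$

We show by induction that $s_k\le2C_1\sqrt\delta\,\sigma/L\le\sigma/L$. Initially, $s_0=0$.

For $j\in\mathcal R$, put $\tilde v_j=x_i^k-\nabla f_j(x_i^k)/L$. These vectors have mean $g=x_i^k-\nabla f(x_i^k)/L$ and covariance at most $\sigma^2I/L^2$. Gradient steps are nonexpansive, so $\omega_j=v_j^k-\tilde v_j$ has norm at most $s_k$ for $j\in\mathcal H$. Let $\bar\omega$ be its average over $\mathcal H$.

Any receiver in $\mathcal H$ holds correct messages from a set $S\subseteq\mathcal H$ of size $m-\hat q\ge m/2$. Their standard deviation in any direction is at most $s_k+\sqrt2\,\sigma/L\le\varsigma$, so (5) applies. Cauchy–Schwarz gives

$$
\Big\|\frac1{|S|}\sum_{j\in S}\tilde v_j-g\Big\|
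=\frac1{|S|}\Big\|\sum_{j\in\mathcal R\setminus S}(\tilde v_j-g)\Big\|
\le2\sqrt\delta\,\frac\sigma L.
$$

The average of $\omega_j$ over $S$ differs from $\bar\omega$ by at most $4\delta s_k$. By (5), every new iterate in $\mathcal H$ is therefore within $C_1\sqrt\delta\,\sigma/L$ of the common point $g+\bar\omega$. This completes the induction.

Since $\|g-x^*\|\le(1-\mu/L)\|x_i^k-x^*\|$ and $\|\bar\omega\|\le s_k$, we obtain

$$
\|x_i^{k+1}-x^*\|\le\Big(1-\frac\mu L\Big)\|x_i^k-x^*\|+3C_1\sqrt\delta\,\frac\sigma L.
$$

Summing the geometric series proves (a) with $C'=3C_1$.

**Part (b).** Let $a=\lfloor q/(12\gamma)\rfloor$, so that $a\ge q$ and $a\ge q/(24\gamma)$. Partition the workers into sets $X,Y,Z$ with $|Y|=a$ and $|Z|=q$. Then $|X|\ge5m/6$. Join all pairs inside $X\cup Z$ and all pairs inside $Y\cup Z$.

Let $P_1$ average the coordinates in $X\cup Z$ and fix the others. Define $P_2$ in the same way for $Y\cup Z$. Then $W=(P_1+P_2)/2$ is a positive semidefinite mixing matrix.

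For a vector $v$ of mean zero, let $\alpha_1,\alpha_2$ be its means on these two sets, and let $E_1,E_2$ be the corresponding sums of squared deviations. Summing over $Z$ gives $q(\alpha_1-\alpha_2)^2\le2(E_1+E_2)$. Hence

$$
\|v\|^2\le\|v-\alpha_1\mathbf 1\|^2\le E_1+2E_2+2a(\alpha_1-\alpha_2)^2
\le\frac{6a}{q}(E_1+E_2)=\frac{12a}{q}\,v^\top(I-W)v.
$$

The spectral gap is thus at least $q/(12a)\ge\gamma$.

Let $Z$ be Byzantine and silent. No information passes between $X$ and $Y$, so a transmission protocol must give up one of them. Its defect is at least $a$.

For learning, take $d=1$ and $\theta=(\sigma/\mu)\sqrt{r/a}$. Give every worker in $X$ the cost $\mu x^2/2$. In two alternative instances, give every worker in $Y$ the cost $\mu(x\mp\theta)^2/2$. Both instances satisfy Assumptions 1–3, and their minimizers are $\pm(\sigma/\mu)\sqrt{a/r}$.

The outputs in $X$ have the same distribution in both instances. Every output has squared distance at least $a\sigma^2/(r\mu^2)$ from one of the two minimizers. In one instance, at least $|X|/2\ge m/3$ workers in expectation therefore have squared error at least $q\sigma^2/(24\gamma m\mu^2)$. ∎

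## References

[1] F. Lin, W. Li, and Q. Ling, "Stochastic Alternating Direction Method of Multipliers for Byzantine-Robust Distributed Learning," *arXiv*: 2106.06891, 2021.

[2] L. Li, W. Xu, T. Chen, G. Giannakis, and Q. Ling, "RSA: Byzantine-Robust Stochastic Aggregation Methods for Distributed Learning from Heterogeneous Datasets," *Proceedings of AAAI*, 2019.

[3] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart, "Being Robust (in High Dimensions) Can Be Practical," *Proceedings of ICML*, 2017.

[4] J. Steinhardt, M. Charikar, and G. Valiant, "Resilience: A Criterion for Learning in the Presence of Arbitrary Outliers," *Proceedings of ITCS*, 2018.

[5] B. Zhu, L. Wang, Q. Pang, S. Wang, J. Jiao, D. Song, and M. Jordan, "Byzantine-Robust Federated Learning with Optimal Statistical Rates," *Proceedings of AISTATS*, 2023.

[6] W. Ben-Ameur, P. Bianchi, and J. Jakubowicz, "Robust Distributed Consensus Using Total Variation," *IEEE Transactions on Automatic Control*, vol. 61, 2016.

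[7] J. Peng, W. Li, and Q. Ling, "Byzantine-Robust Decentralized Stochastic Optimization over Static and Time-Varying Networks," *Signal Processing*, vol. 183, 2021.

[8] L. He, S. P. Karimireddy, and M. Jaggi, "Byzantine-Robust Decentralized Learning via ClippedGossip," *arXiv*: 2202.01545, 2022.

[9] Z. Wu, T. Chen, and Q. Ling, "Byzantine-Resilient Decentralized Stochastic Optimization with Robust Aggregation Rules," *arXiv*: 2206.04568, 2022.

[10] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "Unified Breakdown Analysis for Byzantine Robust Gossip," *arXiv*: 2410.10418, 2024.

[11] C. Dwork, D. Peleg, N. Pippenger, and E. Upfal, "Fault Tolerance in Networks of Bounded Degree," *SIAM Journal on Computing*, vol. 17, 1988.

[12] E. Upfal, "Tolerating a Linear Number of Faults in Networks of Bounded Degree," *Information and Computation*, vol. 115, 1994.

[13] N. Chandran, J. Garay, and R. Ostrovsky, "Improved Fault Tolerance and Secure Computation on Sparse Networks," *Proceedings of ICALP*, 2010.

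[14] S. Jayanti, S. Raghuraman, and N. Vyas, "Efficient Constructions for Almost-Everywhere Secure Computation," *Proceedings of EUROCRYPT*, 2020.

[15] M. Bafna and D. Minzer, "Constant Degree Networks for Almost-Everywhere Reliable Transmission," *Proceedings of STOC*, 2025.

[16] J. Augustine, F. Dufoulon, and G. Pandurangan, "Fully-Distributed Byzantine Agreement in Sparse Networks," *arXiv*: 2410.20865, 2024.

[17] B. Barak and D. Steurer, "Sum-of-Squares Proofs and the Quest toward Optimal Algorithms," *Proceedings of ICM*, 2014.

[18] P. Kothari, J. Steinhardt, and D. Steurer, "Robust Moment Estimation and Improved Clustering via Sum of Squares," *Proceedings of STOC*, 2018.

[19] J. Friedman, "A Proof of Alon's Second Eigenvalue Conjecture and Related Problems," *Memoirs of the AMS*, vol. 195, 2008.

[20] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

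[21] J. Tropp, "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics*, vol. 12, 2012.

[22] O. Reingold, S. Vadhan, and A. Wigderson, "Entropy Waves, the Zig-Zag Graph Product, and New Constant-Degree Expanders," *Annals of Mathematics*, vol. 155, 2002.

[23] J. Garay and Y. Moses, "Fully Polynomial Byzantine Agreement for $n>3t$ Processors in $t+1$ Rounds," *SIAM Journal on Computing*, vol. 27, 1998.
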